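# Weight Sharing Sets the Limit on Direction-Specific Underspecification in Rotation-Invariant Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors that differ only in their random seed can perform very differently on the same stress test. D'Amour et al. (2020) document this effect and support it with a random feature analysis in which a small shift is chosen after the seed is known. We ask how much of the effect survives when the test is fixed first, as it is in experiments.

We study pipelines whose output is invariant in law under rotations of a high-dimensional background. These include their model, and networks of any depth trained by SGD from Gaussian initialization on inputs with isotropic backgrounds. For bounded losses, we show that the fluctuation of stress risk around its rotation average is dominated in convex order by an explicit law, up to an explicit error term. No smoothness is assumed.

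The bound is asymptotically sharp. Take Gaussian backgrounds, a first layer shared by $J$ patches of dimension much larger than $J$, and corruptions of relative size $\varepsilon$ that preserve inner products between background patches. The widest possible spread of stress error around a given iid error then depends only on $\varepsilon\sqrt J$, and a linear model attains it. Consequently, there is one task and one corruption of vanishing relative size under which every invariant fully connected or locally connected pipeline keeps its iid error, while the error of a convolutional pipeline tends to 0 or 1 according to its seed.

## 1 Introduction

An ML pipeline is underspecified when it can return many predictors with the same performance on held-out data from the training distribution. D'Amour et al. (2020) detect underspecification by retraining with different seeds and evaluating the resulting predictors on stress tests. Across several applications, stress test performance varies far more than iid performance and is hard to predict from it.

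Their theoretical example differs from these experiments in one important respect. In a random feature model, they find a small mean shift that triples the risk of one predictor and barely affects another. That shift is computed from the weights of the predictor it harms. A benchmark such as ImageNet-C exists before any seed is drawn.

The natural improvement would therefore be a small shift, fixed in advance, that still separates seeds. One might hope to obtain it from a deeper network, from learned features, or from a more elaborate corruption. We make two claims about this possibility, both for pipelines that are invariant under rotations of a high-dimensional background.

The first claim is that none of these changes helps a fully connected network. Suppose that the background is isotropic and that a corruption turns it by an angle of at most $\gamma<\pi/2$, in any input-dependent way. As the background dimension grows, the stress error $R_Q$ and iid error $R_P$ satisfy
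$$\mathbb E(R_Q-R_P)^2\le \frac{\arcsin(\sin^2\gamma)}{2\pi}+o(1).$$
The constant cannot be improved, and we identify the entire extremal distribution. In dimension $d$, a fixed corruption of this kind needs norm of order $\sqrt d$ to have any effect. The seed-dependent shift of D'Amour et al. needs only constant norm.

The second claim is that weight sharing does help, by an exact amount. When $J$ high-dimensional Gaussian patches share their first-layer weights, the same extremal distribution applies with the size of the corruption multiplied by $\sqrt J$. A linear convolutional model attains it. Local receptive fields without sharing give no such amplification.

**Organization.** Section 2 introduces the setting and related work. Section 3 treats mean shifts as a warm-up. Section 4 states the general bound, and Section 5 applies it to three architectures and shows that it is sharp. Section 6 discusses implications. The remaining proofs are in the appendices.

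## 2 Preliminaries and Related Work

### 2.1 Invariant Pipelines

We write an input as $x=(s,Z)$. The *content* $s$ and the label $y$ are arbitrary. The *background* $Z=(Z^1,\dots,Z^K)$ consists of $K$ blocks. Each block is a $q\times J$ matrix whose columns we call patches, with $q\ge2J$. The group $\mathcal G=O(q)^K$ acts by $Ux=(s,U^1Z^1,\dots,U^KZ^K)$.

Matrix operations are performed block by block, and $\|\cdot\|$ is the largest operator norm over blocks. Error terms are expressed through
$$\zeta=(J+\log K)/q .$$
The symbol $C$ denotes a constant that depends only on its subscripts.

A pipeline returns a random predictor $f$. We call the pipeline *invariant* if $f\circ U$ has the same law as $f$ for every $U\in\mathcal G$. We assume throughout that evaluation and the group action are measurable. The randomness includes the seed and, if it is random, the training sample. A bound on total variance therefore also bounds the average variance due to the seed alone.

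Invariance holds under standard conditions. Suppose that a network sees the background only through products $W^kZ^k$, and that the law of its initialization is unchanged by $W\mapsto WU^{\mathsf T}$. Let $W$ be frozen, or trained by SGD with optional momentum and weight decay. Replacing $(W,Z)$ by $(WU^{\mathsf T},UZ)$ then leaves every activation unchanged throughout training. So the pipeline is invariant whenever the law of the training data is, whatever the upper layers are. This covers three architectures:

- **Fully connected:** one block with one patch.
- **Locally connected:** many blocks, each with one patch and its own weights.
- **Convolutional:** one block with many non-overlapping patches that share weights.

The data condition holds for iid samples from a $\mathcal G$-invariant distribution $P$. In the model of D'Amour et al., inputs are uniform on a sphere and $y=\beta^{\mathsf T}x$, so the background is the component orthogonal to $\beta$. The condition also holds for *any fixed training set*, if the background is taken to be the orthogonal complement of the span of the training patches.

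Such symmetries have been used to prove sample complexity lower bounds (Ng, 2004; Li et al., 2021), including separations between these three architectures (Wang and Wu, 2023; Lahoti et al., 2024). We borrow the setting from that work and apply it to variation between runs under distribution shift.

### 2.2 Fixed Stress Tests

A *fixed stress test* is a distribution $Q$ on examples that does not depend on the pipeline's randomness. For a loss $\ell$ and Haar-distributed $U\in\mathcal G$, define
$$R_Q(f)=\mathbb E_Q\,\ell(f(x),y),\qquad \bar R_Q(f)=\mathbb E_U R_Q(f\circ U).$$
Thus $\bar R_Q$ is the risk after each test background is reoriented at random. The difference $R_Q-\bar R_Q$ is the *direction-specific* effect of the test, which is the effect that the shift of D'Amour et al. exploits.

A corruption $(s,Z,y)\mapsto(s,Z',y)$ is *neutral* if $Z'^{\mathsf T}Z'=Z^{\mathsf T}Z$. Equivalently, it applies an element of $\mathcal G$ that may depend arbitrarily on the example. If $P$ is invariant and $Q$ is a neutral corruption of $P$, then $\bar R_Q=R_P$. In that case the direction-specific effect is the whole effect of the test.

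To measure the strength of a test, call $F$ a *frame* if each block is a $q\times J$ matrix with orthonormal columns. Every background can be written as $Z=FT$ for a frame $F$.

**Definition.** The test $Q$ is *$(\rho,\eta)$-coherent* if the frame of a random test example has a decomposition $F=L+D$, possibly using extra randomness, such that $\|L\|\le\rho$ almost surely and
$$\mathbb E\|D^{\mathsf T}V\|\le\eta\quad\text{for every fixed } V \text{ with the shape of } F \text{ and } \|V\|\le1 .$$

The part $L$ may point the same way in every example. The part $D$ is diffuse. Small corruptions of isotropic backgrounds have small coherence.

**Lemma 1.** *Suppose $F$ can be coupled with a uniformly random frame $F_0$ so that $\|(I-F_0F_0^{\mathsf T})F\|\le\rho$ with probability at least $1-\delta$. Then $Q$ is $(\rho,\ \delta+C\sqrt\zeta)$-coherent.*

Seed variation on fixed tests is well documented empirically (McCoy et al., 2019; D'Amour et al., 2020; Yang and Park, 2026). Jordan (2024) separates the variance of population accuracy from finite test set noise, and observes more variance under shift. For random features, Tripuraneni et al. (2021) and Lee et al. (2023) compute limiting risk and disagreement under covariate shift. We know of no earlier sharp bound on the distribution of stress risk over a class of pipelines.

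## 3 Warm-Up: Mean Shifts in Simple Models

### 3.1 Fully Connected Models

For a mean shift, Gaussian noise smooths the risk, as in randomized smoothing (Cohen et al., 2019). This permits a short argument.

**Proposition 2.** *Let the background be $z\sim N(0,I_d)$, independent of $(s,y)$, and let the loss take values in $[0,1]$. Let $Q$ add a fixed vector of norm $\Delta$ to $z$. Every $O(d)$-invariant pipeline satisfies*
$$\mathbb E(R_Q-R_P)^2\le\frac{\Delta^2}{2\pi(d-1)}+\frac{e^{\Delta^4/(2d)}-1}{4}.$$

*Proof.* Fix $f$. The total variation distance between $N(v,I)$ and $N(v',I)$ is at most $\|v-v'\|/\sqrt{2\pi}$, so the risk is $(2\pi)^{-1/2}$-Lipschitz in the shift $v$. By invariance, we may take $v$ uniform on the sphere of radius $\Delta$. The Poincaré inequality on that sphere bounds the variance by the first term.

The mean is the risk under the mixture $\mathbb E_vN(v,I)$. For independent $v,v'$, its $\chi^2$ divergence from $N(0,I)$ is $\mathbb Ee^{v\cdot v'}-1\le e^{\Delta^4/(2d)}-1$. The inequality $\mathrm{TV}^2\le\chi^2/4$ gives the second term. ∎

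### 3.2 A Single Shared Filter

Let $y=\pm1$ be uniform, and let an image have $d$ two-channel pixels $(\mu y/\sqrt d,\ z_j)$, where the $z_j$ are independent standard Gaussians. Apply one standard Gaussian filter $(w_0,w_1)$ to every pixel, sum the outputs, and fit a scalar readout by population least squares. The resulting classifier is
$$\operatorname{sign}(\mu y+cg),\qquad c=w_1/w_0,\quad g=d^{-1/2}\textstyle\sum_jz_j .$$
As $\mu\to\infty$, its iid error tends to zero for almost every seed.

Now add $\mu/\sqrt d$ to every $z_j$. This shift has norm $\mu$ and replaces $g$ by $g+\mu$. The error tends to $0$ if $|c|<1$ and to $1/2$ if $|c|>1$, and each case has probability $1/2$. When $\mu=o(d^{1/4})$, Proposition 2 shows that the same shift has a vanishing effect on every invariant fully connected pipeline.

## 4 Limits on Underspecification in General Pipelines

The smoothing argument fails when the corruption depends on the input, because the corruption can then act on the noise itself. The test distribution may even be discrete. Our main result covers these cases.

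Let $\Phi$ be the standard normal distribution function, and let $G\sim N(0,1)$ be independent of everything else. Define
$$\Lambda_\rho(r,G)=\Phi\!\left(\frac{\Phi^{-1}(r)+\rho G}{\sqrt{1-\rho^2}}\right),$$
with $\Lambda_\rho=r$ when $r\in\{0,1\}$. This is the Vasicek (2002) distribution from credit risk. It has mean $r$, and the usual integral formula for bivariate normal probabilities gives
$$\operatorname{Var}\Lambda_\rho(r,G)=\frac1{2\pi}\int_0^{\rho^2}\frac{e^{-\Phi^{-1}(r)^2/(1+t)}}{\sqrt{1-t^2}}\,dt\le\frac{\arcsin(\rho^2)}{2\pi}.\tag{1}$$

### 4.1 Magnitude of the Variation

**Theorem 3.** *Let the pipeline be invariant, let the loss take values in $[0,1]$, and let $Q$ be $(\rho,\eta)$-coherent with $0\le\rho<1$. For every bounded measurable $\psi:[0,1]^2\to\mathbb R$ that is convex and 1-Lipschitz in its first argument,*
$$\mathbb E\,\psi(R_Q,\bar R_Q)\le\mathbb E\,\psi\big(\Lambda_\rho(\bar R_Q,G),\bar R_Q\big)+C_\rho\big(\eta^{1/2}+\zeta^{1/6}\big).$$

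The bound does not involve depth, width, sample size or training time, and the predictor may be discontinuous. Taking $\psi(t,r)=(t-r)^2/2$ and using (1) bounds $\mathbb E(R_Q-\bar R_Q)^2$.

The proof, in Appendix A, shows that the diffuse part of each test input can be replaced by fresh Gaussian noise. This may change the loss on individual examples completely, but it hardly changes their average. After the replacement, Borell's (1985) noise stability theorem identifies the extremal case.

The replacement step has several precedents. Diaconis and Freedman (1984) show that most low-dimensional projections of nearly orthogonal data are close to Gaussian. Klartag and Regev (2011) show that a random subsphere samples an arbitrary set accurately. Our setting allows arbitrary functions, arbitrary test distributions and nonzero coherence together. The continuity estimate behind it is in the spirit of Schoenberg's (1942) theory of positive definite functions on spheres.

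### 4.2 Unpredictability of the Variation

D'Amour et al. also report that stress performance is weakly correlated with iid performance, and across tests. Invariance gives precise versions of both observations, and these extend to unbounded losses.

**Proposition 4.** *Let the pipeline be invariant. Let $Q,Q'$ be fixed tests, and suppose that $M_Q^2=\mathbb E\,\mathbb E_Q\ell^2$ and the analogous $M_{Q'}^2$ are finite.*

*(a) If $P$ is invariant, $Q$ is a neutral corruption of $P$, and $\operatorname{Var}R_P>0$, then*
$$\operatorname{Corr}(R_Q,R_P)=\operatorname{sd}(R_P)/\operatorname{sd}(R_Q).$$

*(b) If $F,F'$ are the frames of independent examples from $Q,Q'$, then*
$$\big|\mathbb E(R_Q-\bar R_Q)(R_{Q'}-\bar R_{Q'})\big|\le C M_QM_{Q'}\big(\mathbb E\|F^{\mathsf T}F'\|^2+\zeta\big)^{1/2}.$$

For neutral tests, large variation relative to iid performance and weak correlation with it are therefore the same phenomenon. Tests with nearly orthogonal backgrounds have nearly uncorrelated direction-specific effects.

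We can now return to the random feature model of D'Amour et al. By Lemma 1, a fixed mean shift of norm $o(\sqrt d)$ is $(\rho,\eta)$-coherent with $\rho,\eta\to0$. For two independent examples from this test, $\mathbb E\|F^{\mathsf T}F'\|^2\le\rho^2+2\eta\to0$. Part (b) then gives $R_Q-\bar R_Q\to0$ in $L^2$ for the square loss, provided $M_Q$ stays bounded. If the shift is orthogonal to $\beta$, as theirs is, and the shifted background is rescaled to its original length, then $R_Q-R_P\to0$. In this sense, their result cannot be extended to a fixed shift.

## 5 Case Study in Weight Sharing

In this section, $Z$ has independent standard Gaussian entries under $P$ and is independent of $(s,y)$. Losses take values in $[0,1]$, and we consider sequences of problems with $\zeta\to0$.

### 5.1 The Largest Possible Effect

We say that a sequence of neutral corruptions has *effective angle at most $\gamma$* if
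$$\max_k\ \sqrt J\,\frac{\|Z'^k-Z^k\|_F}{\|Z^k\|_F}\le2\sin(\gamma/2)+o_P(1).\tag{2}$$
When $J=1$, this says that each patch turns by at most $\gamma+o_P(1)$. In general, the left side is $\sqrt J$ times the relative size of the corruption.

**Theorem 5.** *For invariant pipelines and neutral corruptions of effective angle at most $\gamma<\pi/2$,*
$$\limsup\ \mathbb E(R_Q-R_P)^2\le\frac{\arcsin(\sin^2\gamma)}{2\pi}.$$
*If also $R_P\to r$ in probability, then for every convex Lipschitz $\psi$,*
$$\limsup\ \mathbb E\,\psi(R_Q)\le\mathbb E\,\psi\big(\Lambda_{\sin\gamma}(r,G)\big).$$

This also limits model selection. Take $m\ge2$ runs of such a pipeline, which may share their training data. For every $c$,
$$\min_iR_Q(f_i)\ge c-\sum_i\big(c-R_Q(f_i)\big)_+ .$$
Choosing $c=\Lambda_{\sin\gamma}(r,\Phi^{-1}(1/m))$ and applying the theorem gives
$$\liminf\ \mathbb E\min_{i\le m}R_Q(f_i)\ge\mathbb E\big[\Lambda_{\sin\gamma}(r,G)\ \big|\ G\le\Phi^{-1}(1/m)\big].$$

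### 5.2 A Pipeline That Attains It

**Task.** Take $K=1$ and fix $\mu>0$. The label $y=\pm1$ is uniform, and patch $j$ together with its content coordinate is $x_j=(\mu y/\sqrt J,\ z_j)\in\mathbb R^{1+q}$. We use the 0–1 loss.

**Pipeline.** The seed draws $\lceil q/2\rceil$ standard Gaussian filters, which form the rows of $W$. The features are $J^{-1/2}\sum_jWx_j$. A linear readout is fitted by population least squares, and its sign is the prediction. All randomness comes from the seed.

**Stress test.** Fix a unit vector $e\in\mathbb R^q$. Let $u$ be the direction of $\sum_jz_j$, and let $e^\perp$ be the normalized component of $e$ orthogonal to all patches. Rotate every patch in the plane spanned by $u$ and $e^\perp$, so that $u$ moves to
$$u'=u\cos\gamma+y\,e^\perp\sin\gamma .$$
For large $J$, this overlays a faint repeated pattern that is correlated with the label. Content and label are unchanged.

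**Theorem 6.** *Let $J/q\to0$ and $r=\Phi(-\mu)$. The pipeline is invariant, the corruption is neutral with effective angle at most $\gamma$, and $R_P\to r$ in probability. For $\gamma<\pi/2$, $R_Q$ converges in law to $\Lambda_{\sin\gamma}(r,G)$. For $\gamma=\pi/2$, it converges in law to a Bernoulli variable with mean $r$. Finitely many orthonormal patterns $e$ give independent limits.*

The second bound of Theorem 5 is thus attained for every $r\in(0,1/2)$, every $\gamma<\pi/2$ and every $J=o(q)$, including $J=1$. Letting $r\uparrow1/2$ shows that the constant in the first bound is optimal. At equal iid error and effective angle, no invariant network has a wider limiting spread than this linear model.

### 5.3 One Test, Three Architectures

**Corollary 7.** *In the task above, let $J\to\infty$, $J/q\to0$ and $\gamma=\pi/2$. The corruption has relative size $(1+o_P(1))\sqrt{2/J}$.*

*(a) Every invariant fully connected or locally connected pipeline has $R_Q-R_P\to0$ in $L^2$.*

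*(b) The convolutional pipeline of Section 5.2 has iid error tending to $r$. Its stress error is asymptotically $1$ for a fraction $r$ of seeds and $0$ for the rest.*

### 5.4 Conclusions

A shared filter responds to a repeated pattern in the same way at every position. These responses add up in proportion to $J$, while responses to independent backgrounds add up in proportion to $\sqrt J$. The sensitivity of convolutional networks to periodic patterns is known (Tsuzuku and Sato, 2019). Theorem 5 shows that, in this setting, no invariant pipeline has a stronger way of amplifying seed effects.

## 6 Discussion: Implications for ML Practice

First, retraining with new seeds is a weak probe for small direction-specific shifts. Every seed may have a small shift that harms it, as in the analysis of D'Amour et al., while no small neutral test fixed in advance reveals this. Within our setting, a test needs a component that is common to many examples in order to expose such differences.

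Second, the size of a corruption should be judged relative to the architecture. In Section 5, the relevant quantity is its relative size multiplied by the square root of the number of positions that share weights.

Third, the symmetry assumption matters. Coordinatewise optimizers such as Adam respect signed permutations but not general rotations, and signed permutations are not enough for our bound. To see this, let the content reveal $y$, and predict $\xi\,y\operatorname{sign}(\prod_iz_i)$ for a random sign $\xi$. This pipeline is invariant under signed permutations and has iid error $1/2$. Flipping the coordinate of smallest magnitude whenever the product is negative is a neutral corruption of vanishing angle. It makes the error $0$ or $1$ according to $\xi$.

Finally, our results leave some variation uncontrolled. For tests that change the content or the lengths of patches, $\bar R_Q$ can itself depend on the seed. Theorem 3 is informative only when $J\ll q$, and it does not treat overlapping patches. Natural image backgrounds are also not isotropic, so we do not claim to explain the ImageNet-C measurements. Comparing tied and untied networks on small repeated patterns would test whether the same mechanism matters in practice.

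## Appendix A. General Pipelines: Complete Theoretical Analysis

### A.1 Standard Facts

For $Y$ of full column rank, write $\operatorname{pol}(Y)=Y(Y^{\mathsf T}Y)^{-1/2}$. If $Y$ is standard Gaussian, then $\operatorname{pol}(Y)$ is a uniform frame independent of $Y^{\mathsf T}Y$. We use two published results.

**Singular values** (Davidson and Szarek, 2001). For $k\le q$, all singular values of a standard Gaussian $q\times k$ matrix lie within $\sqrt k+t$ of $\sqrt q$, with probability at least $1-2e^{-t^2/2}$.

**Noise stability** (Borell, 1985; see Mossel and Neeman, 2015). Let
$$\Gamma_\rho(r,b)=\Pr\big(G_1\le\Phi^{-1}(r),\ G_2\le\Phi^{-1}(b)\big)$$
for standard normals with correlation $\rho\in[0,1)$. If $Y,\Xi$ are independent standard Gaussian vectors and $a,g$ are measurable with values in $[0,1]$, then
$$\mathbb E\big[a(Y)\,g(\rho Y+\sqrt{1-\rho^2}\,\Xi)\big]\le\Gamma_\rho\big(\mathbb Eg(Y),\mathbb Ea(Y)\big).\tag{3}$$

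The function $\Gamma_\rho$ is concave in $r$, because its derivative $\Phi\big((\Phi^{-1}(b)-\rho\Phi^{-1}(r))/\sqrt{1-\rho^2}\big)$ is nonincreasing. Conditioning on $G_2=-G$ gives
$$\Gamma_\rho(r,b)=\mathbb E\big[\Lambda_\rho(r,G)\,\mathbf 1\{G\ge-\Phi^{-1}(b)\}\big].\tag{4}$$

We also need the following bound, for a uniform frame $F_0$ and fixed $V$ with $\|V\|\le1$:
$$\mathbb E\|F_0^{\mathsf T}V\|\le C\sqrt\zeta .\tag{5}$$
Since $V$ is a frame times a contraction, it suffices to consider frames. Write $F_0=\operatorname{pol}(Y)$. In each block,
$$\|F_0^{\mathsf T}V\|\le\min\{1,\ \|Y^{\mathsf T}V\|/\sigma_{\min}(Y)\},$$
and $Y^{\mathsf T}V$ is a standard Gaussian $J\times J$ matrix. The singular value bound and a union bound over blocks give (5).

**Proof of Lemma 1.** On the stated event, take $D=F_0F_0^{\mathsf T}F$ and $L=F-D$. Otherwise take $D=F$ and $L=0$. Then $\|L\|\le\rho$ and $\mathbb E\|D^{\mathsf T}V\|\le\mathbb E\|F_0^{\mathsf T}V\|+\delta$. Apply (5). ∎

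### A.2 Continuity of Correlations

Let $h,h'$ be square-integrable functions on frames, with norms taken under the uniform measure. For Haar-distributed $U$, set
$$\kappa(A)=\mathbb E_U\big[h(UF)\,h'(UF')\big],\qquad A=F^{\mathsf T}F'.$$
This depends only on $A$, since two pairs of frames with the same Gram matrix differ by an element of $\mathcal G$. Because $q\ge2J$, every $A$ with $\|A\|\le1$ occurs.

**Lemma 8.** *If $\|A\|\le1$ and $\|B\|\le\lambda<1$, then*
$$|\kappa(A)-\kappa(B)|\le C_\lambda\big(\|A-B\|+\sqrt{J/q}\big)\,\|h\|_2\|h'\|_2 .$$

*Proof.* Put $c=(1+\lambda)/2$ and $t=\sqrt{1-c^2}$. Let $n$ be the largest integer satisfying
$$(2n+2)J\le q,\qquad n\|A-B\|^2\le t^2(1-\lambda^2/c^2).$$
If $n=0$, the claim follows from $|\kappa|\le\|h\|_2\|h'\|_2$. Otherwise, maximality gives $n^{-1/2}\le C_\lambda(\|A-B\|+\sqrt{J/q})$.

Choose mutually orthogonal frames $N_0,\dots,N_{2n+1}$. Define $F_i=cN_0+tN_i$ for $1\le i\le2n$, and
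$$F'=\frac1cN_0B+\frac1t\sum_{i=1}^nN_i(A-B)+N_{2n+1}\Big(I-\frac{B^{\mathsf T}B}{c^2}-\frac n{t^2}(A-B)^{\mathsf T}(A-B)\Big)^{1/2}.$$
The square root exists by the choice of $n$, and all of these are frames. Moreover, $F_i^{\mathsf T}F'$ equals $A$ for $i\le n$ and $B$ for $i>n$. Hence
$$\kappa(A)-\kappa(B)=\mathbb E\Big[h'(UF')\cdot\frac1n\sum_{i=1}^n\big(h(UF_i)-h(UF_{n+i})\big)\Big].$$

Since $F_i^{\mathsf T}F_j=c^2I$ whenever $i\ne j$, the quantity $\mathbb E\,h(UF_i)h(UF_j)$ is the same for all such pairs. The $n$ differences are therefore orthogonal in $L^2$, and each has norm at most $2\|h\|_2$. By Cauchy–Schwarz, the display is at most $2n^{-1/2}\|h\|_2\|h'\|_2$ in absolute value. ∎

### A.3 Proof of Theorem 3

For an independent Haar element $U$, the predictor $f\circ U$ has the law of $f$, and $\bar R_Q(f\circ U)=\bar R_Q(f)$. We may therefore fix $f$, put $r=\bar R_Q(f)$, and study
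$$X_0=R_Q(f\circ U).$$
Write $\psi(\cdot)$ for $\psi(\cdot,r)$, and let $m=\lceil\zeta^{-1/3}\rceil$. The theorem is trivial unless $\zeta$ is small, so we may assume $3mJ\le q$.

**Step 1: sample the test.** Draw $m$ test examples $(s_i,F_iT_i,y_i)$, together with their decompositions $F_i=L_i+D_i$, independently of each other and of $U$. Define
$$h_i(F)=\ell\big(f(s_i,FT_i),y_i\big),\qquad X_1=\frac1m\sum_ih_i(UF_i).$$
Let $r_i$ be the mean of $h_i$ over uniform frames, and let $\hat r=m^{-1}\sum_ir_i$. Given $U$, the summands of $X_1$ are independent with mean $X_0$. The $r_i$ are independent with mean $r$. All of these lie in $[0,1]$, so
$$\mathbb E|X_1-X_0|\le m^{-1/2},\qquad\mathbb E|\hat r-r|\le m^{-1/2}.\tag{6}$$

**Step 2: replace the diffuse parts.** In each block, choose a subspace $H_0$ of dimension $2mJ$ that contains the columns of every $F_i$ and $L_i$. Choose frames $N_1,\dots,N_m$ orthogonal to each other and to $H_0$. Let $H$ be the $3mJ$-dimensional space they span together with $H_0$. Define the frames
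$$\tilde F_i=L_i+N_i(I-L_i^{\mathsf T}L_i)^{1/2}.$$
For $i\ne j$, put $B_{ij}=L_i^{\mathsf T}L_j$, so that $\|B_{ij}\|\le\rho^2$. Then
$$\tilde F_i^{\mathsf T}\tilde F_j=B_{ij},\qquad F_i^{\mathsf T}\tilde F_j=B_{ij}+D_i^{\mathsf T}L_j,\qquad F_i^{\mathsf T}F_j=B_{ij}+D_i^{\mathsf T}F_j+L_i^{\mathsf T}D_j.\tag{7}$$
By coherence and the independence of examples $i$ and $j$, each term containing $D_i$ or $D_j$ has expected norm at most $\eta$.

**Step 3: replace the rotation by a Gaussian map.** Given the sample, draw $S:H\to H$ with the law of $(Y^{\mathsf T}Y/q)^{1/2}$ for a standard Gaussian map $Y:H\to\mathbb R^q$. Do this independently of $U$ and independently across blocks. By polar decomposition, we may realize that Gaussian map as $Y=\sqrt q\,US$. The singular value bound gives
$$\mathbb E\|S-I\|\le C\sqrt{m\zeta}.$$
Put $\hat F_i=\operatorname{pol}(S\tilde F_i)$. The singular values of $S\tilde F_i$ are within $\|S-I\|$ of $1$, so $\|\hat F_i-\tilde F_i\|\le2\|S-I\|$. Define
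$$X_2=\frac1m\sum_ih_i(U\hat F_i)=\frac1m\sum_ih_i\big(\operatorname{pol}(Y\tilde F_i)\big).$$

Expand $\mathbb E_U(X_1-X_2)^2$ as an average over pairs $(i,j)$. The diagonal contributes at most $1/m$. Writing $\kappa_{ij}$ for the correlation function of $h_i$ and $h_j$, the term for $i\ne j$ is
$$\kappa_{ij}(F_i^{\mathsf T}F_j)-\kappa_{ij}(F_i^{\mathsf T}\hat F_j)-\kappa_{ij}(\hat F_i^{\mathsf T}F_j)+\kappa_{ij}(\hat F_i^{\mathsf T}\hat F_j).$$
By (7), each of the four arguments has expected distance at most $2\eta+C\sqrt{m\zeta}$ from $B_{ij}$. Apply Lemma 8 to each, with $B=B_{ij}$ and $\lambda=\rho^2$. The four copies of $\kappa_{ij}(B_{ij})$ cancel, leaving
$$\mathbb E(X_1-X_2)^2\le m^{-1}+C_\rho\big(\eta+\sqrt{m\zeta}\big).\tag{8}$$

**Step 4: apply noise stability.** Condition on the sample. Let $Y_0$ be the restriction of $Y$ to $H_0$, and let $X_3=\mathbb E[X_2\mid Y_0]$. The matrices $YN_i$ are independent of each other and of $Y_0$. The summands of $X_2$ are thus independent given $Y_0$, and
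$$\mathbb E|X_2-X_3|\le m^{-1/2}.\tag{9}$$

Put $g_i=h_i\circ\operatorname{pol}$, which has Gaussian mean $r_i$. Let $a(Y_0)\in[0,1]$ have mean $b$. We claim that
$$\mathbb E\big[a(Y_0)\,g_i(Y\tilde F_i)\big]\le\Gamma_\rho(r_i,b).\tag{10}$$
For $\rho=0$, the two factors are independent. For $\rho>0$, take fresh standard Gaussian matrices $\Xi,\Xi'$ and set
$$Y'=\rho^{-1}Y_0L_i+\Xi'\big(I-\rho^{-2}L_i^{\mathsf T}L_i\big)^{1/2}.$$
This matrix is standard Gaussian. Given $Y_0$, both $Y\tilde F_i$ and $\rho Y'+\sqrt{1-\rho^2}\,\Xi$ are Gaussian with mean $Y_0L_i$ and independent rows of covariance $I-L_i^{\mathsf T}L_i$. Applying (3) to the functions $\mathbb E[a\mid Y']$ and $g_i$ proves (10).

Averaging (10) over $i$ and using concavity gives $\mathbb E[aX_3]\le\Gamma_\rho(\hat r,b)$. Now take $a=\mathbf 1\{X_3>c\}$. By (4),
$$\mathbb E(X_3-c)_+\le\Gamma_\rho(\hat r,b)-cb\le\mathbb E\big(\Lambda_\rho(\hat r,G)-c\big)_+ .$$
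This holds for every $c$, and both variables have mean $\hat r$. Every convex Lipschitz function on $[0,1]$ is an affine function plus a nonnegative mixture of the functions $(\cdot-c)_+$. Hence
$$\mathbb E\,\psi(X_3)\le\mathbb E\,\psi\big(\Lambda_\rho(\hat r,G)\big).\tag{11}$$

**Step 5: collect the errors.** Since $\Lambda_\rho(r,G)$ is increasing in $r$ and has mean $r$,
$$\mathbb E_G\big|\Lambda_\rho(\hat r,G)-\Lambda_\rho(r,G)\big|=|\hat r-r|.$$
Combining this with (6), (8), (9) and (11),
$$\mathbb E\,\psi(X_0)\le\mathbb E\,\psi\big(\Lambda_\rho(r,G)\big)+C_\rho\big(m^{-1/2}+\eta^{1/2}+(m\zeta)^{1/4}\big).$$
Our choice of $m$ gives the stated error. Averaging over $f$ completes the proof. ∎

### A.4 Proof of Proposition 4

(a) We have $R_P(f\circ U)=R_P(f)$ and $\mathbb E_UR_Q(f\circ U)=R_P(f)$. By invariance, $\mathbb ER_Q=\mathbb ER_P$ and $\mathbb E[R_QR_P]=\mathbb ER_P^2$. Thus $\operatorname{Cov}(R_Q,R_P)=\operatorname{Var}R_P$, which gives the claim.

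(b) Fix $f$, and define $h,h'$ as in Step 1 from independent examples of $Q,Q'$. Let $\bar h,\bar h'$ be their means over uniform frames. The covariance over $U$ of $R_Q(f\circ U)$ and $R_{Q'}(f\circ U)$ is the average over these examples of
$$\kappa(F^{\mathsf T}F')-\bar h\bar h'.$$
Here $\bar h\bar h'=\mathbb E\,\kappa(F^{\mathsf T}F_0)$ for an independent uniform frame $F_0$. Comparing both terms with $\kappa(0)$ by Lemma 8, and using (5),
$$|\kappa(F^{\mathsf T}F')-\bar h\bar h'|\le C\big(\|F^{\mathsf T}F'\|+\sqrt\zeta\big)\|h\|_2\|h'\|_2 .$$
Apply Cauchy–Schwarz over the pair of independent examples, and then over $f$. Invariance gives $\mathbb E\|h\|_2^2=M_Q^2$ and $\mathbb E\|h'\|_2^2=M_{Q'}^2$, which proves the bound. ∎

## Appendix B. Weight Sharing: Full Details

Since $\zeta\to0$, all singular values of all blocks of $Z$ are $(1+o_P(1))\sqrt q$, uniformly.

### B.1 Proof of Theorem 5

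Put $F_0=\operatorname{pol}(Z)$ and $F=\operatorname{pol}(Z')$. Neutrality gives $F-F_0=(Z'-Z)(Z^{\mathsf T}Z)^{-1/2}$, so (2) implies
$$\|F-F_0\|\le2\sin(\gamma/2)+o_P(1).$$
Fix $\gamma'\in(\gamma,\pi/2)$. With probability tending to one, the unit vectors $Fa$ and $F_0a$ make an angle of at most $\gamma'$, in every block and for every unit $a\in\mathbb R^J$. On that event, $\|(I-F_0F_0^{\mathsf T})F\|\le\sin\gamma'$.

By Lemma 1, $Q$ is $(\sin\gamma',o(1))$-coherent. Apply Theorem 3 with $\bar R_Q=R_P$. The first claim follows from (1), and the second from $\mathbb E|\Lambda_\rho(R_P,G)-\Lambda_\rho(r,G)|=\mathbb E|R_P-r|\to0$, in both cases after letting $\gamma'\downarrow\gamma$. ∎

### B.2 Proof of Theorem 6

**The trained predictor.** The pooled input is $(\mu y,g)$, where $g=J^{-1/2}\sum_jz_j\sim N(0,I_q)$. Least squares minimizes $(1-\mu w_0)^2+\|w_\perp\|^2$ over vectors $w=(w_0,w_\perp)$ in the row space of $W$.

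Let $p$ be the projection of $(1,0)$ onto that space. Among its vectors with a given $w_0$, the shortest is a multiple of $p$. Along this line the objective is convex and has negative derivative at zero, so the minimizer is a positive multiple of $p$.

With $\alpha=\|p\|^2$, we have $p=(\alpha,\sqrt{\alpha(1-\alpha)}\,\xi)$ for a unit vector $\xi\in\mathbb R^q$. By rotation invariance of $W$, the vector $\xi$ is uniform and independent of $\alpha$, so the pipeline is invariant. The row space is uniformly random and has asymptotically half the ambient dimension, so $\alpha\to1/2$ in probability. The classifier is
$$\operatorname{sign}(\nu y+\xi\cdot g),\qquad\nu=\mu\sqrt{\alpha/(1-\alpha)}\to\mu .$$
Hence $R_P=\Phi(-\nu)\to r$.

**The size of the corruption.** The same rotation is applied to all patches, so the corruption is neutral. Since $e^\perp$ is orthogonal to the patches,
$$Z'-Z=(u'-u)\,u^{\mathsf T}Z.\tag{12}$$
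We have $\|u'-u\|=2\sin(\gamma/2)$. Because $u$ lies in the column span of $Z$, we also have $\|Z^{\mathsf T}u\|=(1+o_P(1))\sqrt q$. Finally, $\|Z\|_F=(1+o_P(1))\sqrt{qJ}$. So (2) holds with asymptotic equality.

**The stress error.** A corrupted example is misclassified when
$$\nu+\cos\gamma\,(y\,\xi\cdot g)+\sin\gamma\,\|g\|\,(\xi\cdot e^\perp)<0 .$$
Given the seed, $y\,\xi\cdot g$ is standard normal. The squared length of the projection of $e$ onto the span of the patches has mean $J/q\to0$, so $e^\perp-e\to0$ in probability. Since $\xi$ is uniform and independent of $Z$,
$$\mathbb E\Big[\big(\xi\cdot(\|g\|e^\perp-\sqrt q\,e)\big)^2\ \Big|\ Z\Big]=\Big\|\tfrac{\|g\|}{\sqrt q}\,e^\perp-e\Big\|^2\to0$$
in probability.

Put $G_q=-\sqrt q\,\xi\cdot e$. This depends only on the seed and converges in law to $N(0,1)$. It follows that, in probability,
$$R_Q-\Phi\Big(\frac{-\mu+G_q\sin\gamma}{\cos\gamma}\Big)\to0\quad(\gamma<\pi/2),\qquad R_Q-\mathbf 1\{G_q>\mu\}\to0\quad(\gamma=\pi/2).$$
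These give the stated limits. For finitely many orthonormal patterns, the corresponding variables $G_q$ converge jointly to independent standard normals. ∎

### B.3 Proof of Corollary 7

Part (b) and the relative size follow from Theorem 6 and (12).

For a fully connected pipeline, regard the background as one patch of dimension $qJ$. The corruption preserves its length and has relative size tending to zero. It is therefore neutral with effective angle zero, and Theorem 5 applies.

For a locally connected pipeline, regard the background as $J$ blocks of one patch each, so that $\zeta=(1+\log J)/q\to0$. Each patch keeps its length, so the corruption is again neutral. The vector $z_j-g/\sqrt J$ is centered Gaussian, independent of $g$, and has covariance at most $I$. Hence
$$\max_j|u\cdot z_j|\le\|g\|/\sqrt J+O_P(\sqrt{\log J}).$$
By (12), the largest relative change of a patch is $O_P\big(J^{-1/2}+\sqrt{(\log J)/q}\big)$, which tends to zero. Theorem 5 with $\gamma=0$ completes the proof. ∎
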